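# The optimal dimension-histogram bound for ReLU networks and its independence of the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinz and van de Geer bound the number of affine regions of a ReLU network by a product of matrices, each of which describes a worst case over all weights of a layer. We ask how much better this method would do if it were given the actual weights. For wide layers, it would gain essentially nothing. Every layer in general position with $d$ inputs and $n$ units has
$$2^{-n}\sum_{i\le d}\binom ni\sum_{i\ge r}\binom ni$$
regions of rank at least $r$, up to a factor $1+O(\sqrt{\log n/n})$. The error is uniform in the weights and in $0\le r\le d\le n$, and is optimal up to the logarithm. This determines the best bound of the framework for every architecture, up to one such factor per layer. For constant width $n$, its growth rate in the depth is $(1+o(1))2^{n-2}$, half that of the binomial bound. We also show that the maximal activation histogram is attained by no layer when $d\ge4$ and $n$ is large.

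## 1 Introduction

A feed-forward network with ReLU activations computes a piecewise affine function. The number of pieces is a standard measure of its expressive power, and much work has gone into bounding this number in terms of the input dimension $n_0$ and the layer widths $n_1,\dots,n_L$.

Hinz and van de Geer [1] placed several such bounds in one framework. They sort the regions by the dimension of their image and follow the resulting histogram through the network. Their argument gives something away at two points. First, each region is replaced by the whole affine space that it spans. Second, the effect of the next layer on this space is replaced by a worst case over all weights. They left the optimal treatment of the second step open, and it was studied further in [5, 6].

We ask what happens if the second step is omitted:

> How much does the result of the dimension-histogram recursion depend on the weights of the network?

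One might expect a strong dependence. The true number of regions varies exponentially with the weights, and so can the entries of the activation histogram of a single layer. We show that the recursion sees almost none of this variation.

Let $X_1,Y_1,\dots,X_L,Y_L$ be independent, with $X_l$ and $Y_l$ distributed as $\mathrm{Bin}(n_l,1/2)$, and put
$$Q=2^{n_1+\dots+n_L}\;\mathbb P\big(Y_l\le\min(n_0,X_1,\dots,X_{l-1})\text{ for }l=1,\dots,L\big).\tag{1}$$
For almost every choice of weights, the recursion returns $Q$ up to a factor $1+O(\sqrt{\log n_l/n_l})$ per layer. The same holds for the optimal worst-case bound, so the optimization problem of [1] is solved asymptotically for all architectures. The error is relative, which matters because the probability in (1) is often exponentially small.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the results and their applications, and Section 5 summarizes them. The proofs are collected in Appendix A.

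## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\binom n{\le d}=\sum_{i\le d}\binom ni$ and $\binom n{\ge r}=\sum_{i\ge r}\binom ni$. Logarithms are natural.

### 2.1 One layer

A layer $h\in\mathrm{RL}(d,n)$ is a map $\mathbb R^d\to\mathbb R^n$ with coordinates $\max(0,\ell_i(x))$, where $\ell_i(x)=\langle w_i,x\rangle+b_i$. The *signature* of $x$ is the vector $s\in\{0,1\}^n$ that has $s_i=1$ exactly when $\ell_i(x)>0$. Its number of ones is $|s|$. The set of attained signatures is $\mathcal S_h$.

The layer is *generic* if any $d$ or fewer of the $w_i$ are linearly independent and no $d+1$ of the $\ell_i$ have a common zero. We allow $d=0$, in which case the $\ell_i$ are nonzero constants. For a generic layer, $\mathcal S_h$ corresponds to the open cells of the hyperplane arrangement, and Schläfli's formula gives $|\mathcal S_h|=\binom n{\le d}$. On the cell with signature $s$, the layer has rank $\min(d,|s|)$.

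### 2.2 Multiple layers

A network is a tuple $\mathbf h=(h_1,\dots,h_L)$ with $h_l\in\mathrm{RL}(n_{l-1},n_l)$. An input has one signature in each layer, and together these form its *multi signature*. The set of attained multi signatures is $\mathcal S_{\mathbf h}$. Its size bounds the number of affine regions of $h_L\circ\dots\circ h_1$.

### 2.3 Histograms

A *histogram* is a finitely supported sequence $v=\sum_{i\ge0}v_i\mathrm e_i$ of nonnegative reals. Its tail sums are $t_r(v)=\sum_{i\ge r}v_i$. We write $v\preceq v'$ if $t_r(v)\le t_r(v')$ for all $r$. *Clipping* at $d$ is the linear map $\mathrm{cl}_d(\mathrm e_i)=\mathrm e_{\min(i,d)}$.

The *activation histogram* of a layer is $\mathcal H(h)=\sum_{s\in\mathcal S_h}\mathrm e_{|s|}$, and we abbreviate $t_r(h)=t_r(\mathcal H(h))$. If $h$ is generic and $r\le d$, then $t_r(h)$ is the number of regions of rank at least $r$.

## 3 Existing bounds on the number of regions

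Let $\tau_{d,n}$ be the smallest histogram that dominates the activation histograms of all layers in $\mathrm{RL}(d,n)$:
$$t_r(\tau_{d,n})=\max_{h\in\mathrm{RL}(d,n)}t_r(h).$$
For $d=0$ we follow [1] and put $\tau_{0,n}=\mathrm e_0$. A collection $(\gamma_{d,n})_{d\le n}$ is *admissible* if $\tau_{d,n}\preceq\gamma_{d,n}$ and $\gamma_{d,n}$ increases with $d$. For any collection, define linear maps and a number by
$$\varphi^{(\gamma)}_n(\mathrm e_d)=\mathrm{cl}_{\min(d,n)}\big(\gamma_{\min(d,n),n}\big),\qquad U(\gamma)=\big\|\varphi^{(\gamma)}_{n_L}\circ\dots\circ\varphi^{(\gamma)}_{n_1}(\mathrm e_{n_0})\big\|_1 .$$
On the span of $\mathrm e_0,\dots,\mathrm e_n$, the map $\varphi_n^{(\gamma)}$ is given by an upper triangular *bound matrix*. The main theorem of [1] states that
$$|\mathcal S_{\mathbf h}|\le U(\gamma)\quad\text{for every network }\mathbf h\text{ and every admissible }\gamma.\tag{2}$$

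Suitable collections give the bounds of Montúfar et al. [2], Montúfar [3] and Serra et al. [4]. The last and strongest of these is called the *binomial bound*. For $n_0\ge n_1=\dots=n_L=n$ its growth rate in $L$ is $\binom n{\le n/2}\sim2^{n-1}$ [1].

The best admissible collection is $\tau$. Hinz [5] computed it for $d=1$ and $d\ge n$, conjectured its value for $d=2$, and raised the question whether it is the histogram of a single layer. He also derived a recursive upper bound, as did Xie, Chen and Li [6] independently. For example, the recursion in [5] lowers the growth rate for $n=6$ from $42$ to $38$.

In discrete geometry, the number of inactive units is called the *level*. Clarkson and Shor [7] bounded the number of faces of small level by random sampling. Mulmuley [8] sorted vertices by both level and index. Using this refinement, Wagner [9] proved bounds in all dimensions that are within an absolute constant factor of the values for cyclic arrangements. Streltsova and Wagner [10] study the related $g$-matrix, including its behaviour under deletion and contraction. These are the closest predecessors of our method. For our question a constant factor is too coarse, and estimates from both sides are needed.

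## 4 The dimension histogram for given weights

### 4.1 Intuitive motivation

Take $d\approx n/2$. A generic layer then attains about half of the $2^n$ signatures. The binomial bound allows these to be the half with the most ones, so that every region keeps rank $d$. This is the source of the rate $2^{n-1}$.

Now reverse the sign of each $\ell_i$ independently with probability $1/2$. The cells stay the same, but the signature of each becomes uniformly distributed, as in Wendel's argument [11]. On average only half of the regions keep rank $d$, which suggests the rate $2^{n-2}$.

The difficulty is to show that no generic layer departs much from this average. We split each tail sum $t_r(h)$ into the entries on one antidiagonal of a two-dimensional array. Every entry is confined to an explicit interval, and the lengths of these intervals add up to a small fraction of the tail sum.

### 4.2 Formal description

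The following definition performs the first of the two steps described in the introduction and omits the second.

**Definition 1.** Let layer $l$ of $\mathbf h$ have weight matrix $W_l$ and bias vector $b^{(l)}$. For $s=(s_1,\dots,s_L)$ with $s_l\in\{0,1\}^{n_l}$, define affine spaces
$$E_0(s)=\mathbb R^{n_0},\qquad E_l(s)=\mathrm{diag}(s_l)\big(W_lE_{l-1}(s)+b^{(l)}\big).$$
We call $s$ a *relaxed multi signature* if, for every $l$, the layer $h_l$ attains $s_l$ at some point of $E_{l-1}(s)$. The set of these is $\widehat{\mathcal S}_{\mathbf h}$, and their dimension histogram is
$$\widehat v(\mathbf h)=\sum_{s\in\widehat{\mathcal S}_{\mathbf h}}\mathrm e_{\dim E_L(s)}.$$

Clearly $\mathcal S_{\mathbf h}\subset\widehat{\mathcal S}_{\mathbf h}$. The proof of (2) in [1] passes to the affine extension of the network on each region, so it in fact bounds $|\widehat{\mathcal S}_{\mathbf h}|$.

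**Definition 2.** The *averaged collection* is
$$\gamma^\circ_{d,n}=2^{-n}\binom n{\le d}\sum_{i=0}^n\binom ni\mathrm e_i .$$
We write $\varphi_n^\circ$ for its transition maps and put $v^\circ=\varphi^\circ_{n_L}\circ\dots\circ\varphi^\circ_{n_1}(\mathrm e_{n_0})$.

### 4.3 Main result

Throughout, $\varepsilon_n=C\sqrt{\log(n+1)/n}$ for a sufficiently large absolute constant $C$.

**Theorem 3.** *Let $n\ge1$ and $0\le r\le d\le n$. Every generic layer $h\in\mathrm{RL}(d,n)$ satisfies*
$$e^{-\varepsilon_n}\le\frac{t_r(h)}{2^{-n}\binom n{\le d}\binom n{\ge r}}\le e^{\varepsilon_n}.$$

**Theorem 4.** *Fix any architecture and put $\varepsilon=\varepsilon_{n_1}+\dots+\varepsilon_{n_L}$. Then $\|v^\circ\|_1$ is the number $Q$ of (1), and the following hold.*

*(a) For all weights and biases outside a set of Lebesgue measure zero,*
$$e^{-\varepsilon}v^\circ\preceq\widehat v(\mathbf h)\preceq e^{\varepsilon}v^\circ .$$
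*In particular, $e^{-\varepsilon}Q\le|\widehat{\mathcal S}_{\mathbf h}|\le e^\varepsilon Q$.*

*(b) Every admissible collection has $U(\gamma)\ge Q$, and the optimal one has $U(\tau)\le e^\varepsilon Q$. In particular, every network has at most $e^\varepsilon Q$ affine regions.*

### 4.4 Applications

#### 4.4.1 Comparison with the known bounds

The bounds of [3] and [4] also have the form (1). Only the relation between $X_l$ and $Y_l$ changes.

| Bound | Choice of $X_l$ |
|---|---|
| Montúfar [3] | $X_l=n_l$ |
| Binomial bound [4, 1] | $X_l=n_l-Y_l$ |
| Optimal bound, up to the factor $e^\varepsilon$ | an independent copy of $Y_l$ |

Here $Y_l$ governs how many regions a layer creates, and $X_l$ governs the rank that they retain. The binomial bound couples the two in the most favourable way. Theorem 3 says that a generic layer behaves almost as if they were independent.

#### 4.4.2 Asymptotic setting

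**Corollary 5.** *Let $n_0\ge n_1=\dots=n_L=n$.*

*(a) Every admissible collection has $U(\gamma)\ge2^{(n-2)L}$.*

*(b) The optimal one has $\limsup_{L\to\infty}U(\tau)^{1/L}\le(1+O(\varepsilon_n))\,2^{n-2}$.*

*(c) For fixed $L$ and $n\to\infty$, we have $U(\tau)\sim a_L2^{nL}$, where*
$$\sum_{L\ge1}a_Lz^{L-1}=\exp\Bigg(\sum_{j\ge1}\frac{z^j}{j\binom{2j}j}\Bigg).$$

The first values of $a_L$ are $1,\ \frac12,\ \frac5{24},\ \frac{19}{240}$. The explicit formula of [1] gives the constants $2^{1-L}$ for the binomial bound in the same limit.

In the limit of large depth, the binomial bound saves one bit per layer against the trivial bound $2^{nL}$. By (a) and (b), the framework can save asymptotically one more bit, and no further.

#### 4.4.3 Discussion

The power of $n$ in the error term cannot be improved.

**Proposition 6.** *There is $c>0$ such that for all large $n$, with $d=\lfloor n/2\rfloor$ and $r=d-\lfloor\sqrt n\rfloor$, some generic $g,h\in\mathrm{RL}(d,n)$ satisfy $t_r(g)\ge(1+c/\sqrt n)\,t_r(h)$.*

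The condition $r\le d$ in Theorem 3 cannot simply be dropped. For $d=n/2$ and large $n$, one of the two layers in Appendix A.6 attains every signature with at least $0.8n$ ones, while the other attains none. Clipping hides this difference from the recursion.

For the unclipped histograms, different tail sums can even require different optimal layers. This answers the question from [5] in the negative.

**Theorem 7.** *For every $d\ge4$ and all sufficiently large $n$, no $h\in\mathrm{RL}(d,n)$ has $\mathcal H(h)=\tau_{d,n}$.*

The obstruction resembles the one that limits the neighborliness of centrally symmetric polytopes [15]. A related existence question for oriented matroids appears in [16, Question 4.2].

#### 4.4.4 Further improvements

We do not claim that any network has close to $Q$ actual regions. If the weights and biases of layers $2,\dots,L$ are positive, then $|\mathcal S_{\mathbf h}|\le2^{n_1}$, although Theorem 4(a) applies to almost all such networks.

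Theorem 4 shows where substantially better bounds have to come from. They must retain information about the boundaries of the regions, as the subnetwork histograms of [5] can. The exact values of $\tau_{d,n}$ are not determined here, and we do not know whether the logarithm in $\varepsilon_n$ is needed.

## 5 Summary

The rank histogram of a wide generic ReLU layer is determined by its input dimension and width, up to a small relative error in every tail sum. Hence the dimension-histogram recursion gives nearly the same result for almost all weights as for the worst case. That result is the explicit number (1). For constant width it grows at the rate $(1+o(1))2^{n-2}$ per layer, which is the limit of the framework.

## Appendix A. Proofs and intermediate results

### A.1 Basic facts for one layer

**Lemma 8.** *(a) For every $h\in\mathrm{RL}(d,n)$ there is a generic $g\in\mathrm{RL}(d,n)$ with $\mathcal S_h\subset\mathcal S_g$.*

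*(b) Let $h$ be generic and $d\le n$. The mean activation histogram of the $2^n$ generic layers with preactivations $\pm\ell_1,\dots,\pm\ell_n$ is $\gamma^\circ_{d,n}$.*

*Proof.* (a) Choose one input for each attained signature. Lowering all biases slightly preserves their signatures and makes all preactivations at these inputs nonzero. A sufficiently small generic perturbation then preserves the signatures too.

(b) These layers have the same $\binom n{\le d}$ open cells, and each cell receives each signature exactly once. ∎

### A.2 A two-variable refinement of the activation histogram

In this subsection all layers are generic, and $d,n\ge0$. The construction combines random sampling [7] with the counting of vertices by index and level [8, 9].

For $T\subset[n]$, let $P_T=\{x:\ell_i(x)\ge0\text{ for }i\in T\}$. Its nonempty faces, including $P_T$ itself, correspond to the sets $J\subset T$ for which the system
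$$\ell_i(x)=0\quad(i\in J),\qquad\ell_i(x)>0\quad(i\in T\setminus J)$$
has a solution. Give such a face the weight $u^{|J|}(1-u)^{d-|J|}$, and let $\eta(T)$ be the sum of these weights. Define the formal power series
$$\Phi^h(u,y)=(1-y)^{-d-1}\sum_{T\subset[n]}(1-y)^{|T|}y^{n-|T|}\eta(T)=\sum_{j=0}^d\sum_{k\ge0}\Phi^h_{j,k}u^jy^k .$$
Coefficients with indices outside these ranges are zero.

**Lemma 9.** *For $0\le K\le n$, we have $t_{n-K}(h)=\sum_j\Phi^h_{j,K-j}$.*

*Proof.* In $(1-y)\Phi^h(y,y)$, a pair $(T,J)$ contributes $(1-y)^{|R|}y^{n-|R|}$, where $R=T\setminus J$. For fixed $R$, the sets $J$ that occur are the subsets of $[n]\setminus R$ whose hyperplanes have a common point in the interior of $P_R$.

Their number equals the number of cells inside $P_R$. Indeed, generic hyperplanes cut an open convex set into as many pieces as there are subfamilies, including the empty one, whose intersection meets that set. This follows by induction, because a new hyperplane adds as many pieces as its own intersection with the set is cut into.

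The cell with signature $s$ lies in $P_R$ exactly when $R\subset\{i:s_i=1\}$. Summing $(1-y)^{|R|}y^{n-|R|}$ over these $R$ gives $y^{n-|s|}$. Thus
$$(1-y)\Phi^h(y,y)=\sum_{s\in\mathcal S_h}y^{n-|s|}.$$
Divide by $1-y$ and take the coefficient of $y^K$. ∎

A *vertex* $v$ is the common zero of the $\ell_i$ with $i$ in a set $B$ of size $d$. Its *level* $\mathrm{lev}(v)$ is the number of $i$ with $\ell_i(v)<0$. For a vector $c$, the *index* $\mathrm{ind}_c(v)$ is the number of negative coefficients of $c$ in the basis $(w_i)_{i\in B}$.

For $n\ge1$, let $h\setminus n$ be the layer without its last unit. Let $h/n$ be the restriction of $h\setminus n$ to the hyperplane $\ell_n=0$. Both are generic. If $d=0$, we put $\Phi^{h/n}=0$. Define
$$A^\pm=\sum_{v:\ \pm\ell_n(v)>0}u^{\mathrm{ind}_{\pm w_n}(v)}\,y^{\mathrm{lev}(v)},$$
where vertices and levels refer to $h\setminus n$.

**Lemma 10.** *The following identities hold:*
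$$(1-y)\Phi^{h\setminus n}=A^++A^-+(1-u)\Phi^{h/n},\tag{3}$$
$$\Phi^h=y\,\Phi^{h\setminus n}+\Phi^{h/n}+A^+,\tag{4}$$
$$\Phi^h=\Phi^{h\setminus n}+u\,\Phi^{h/n}-A^-.\tag{5}$$

*Proof.* Fix $T\subset[n-1]$. Let $\alpha^\pm(T)$ be the total weight of the faces of $P_T$ on which $\pm\ell_n>0$ everywhere. Let $\eta^0(T)$ be the analogue of $\eta(T)$ for $h/n$.

Every other face of $P_T$ is cut transversally by $\ell_n=0$, in a face that has some weight $\omega$ in $\eta^0(T)$. The original face has weight $(1-u)\omega$. It gives two faces of $P_{T\cup\{n\}}$, of weights $(1-u)\omega$ and $u\omega$. Therefore
$$\eta(T)=\alpha^+(T)+\alpha^-(T)+(1-u)\eta^0(T),\qquad\eta(T\cup\{n\})=\alpha^+(T)+\eta^0(T).$$

On a face counted by $\alpha^\pm(T)$, the function $\pm\ell_n$ attains its minimum. It does so at a single vertex $v$, since by genericity $\ell_n$ is not constant on any face of positive dimension. The faces with minimum at $v$ correspond to the sets $J\subset B$ that contain all indices at which $\pm w_n$ has a negative coefficient. Their weights add up to $u^{\mathrm{ind}_{\pm w_n}(v)}$.

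Let $\Sigma$ denote summation over $T\subset[n-1]$ with coefficients $(1-y)^{|T|}y^{n-1-|T|}$. The point $v$ is a vertex of $P_T$ exactly when $T$ contains $B$ and avoids the units that are negative at $v$. These $T$ have total coefficient $(1-y)^dy^{\mathrm{lev}(v)}$. Hence
$$\Sigma\,\alpha^\pm(T)=(1-y)^dA^\pm .$$
By definition, we also have
$$\Sigma\,\eta^0(T)=(1-y)^d\Phi^{h/n},\qquad\Sigma\,\eta(T)=(1-y)^{d+1}\Phi^{h\setminus n}.$$
This gives (3). Identity (4) follows from
$$(1-y)^{d+1}\Phi^h=y\,\Sigma\,\eta(T)+(1-y)\,\Sigma\,\eta(T\cup\{n\}).$$
Eliminating $A^+$ between (3) and (4) gives (5). ∎

Let $\bar h$ be the layer with preactivations $-\ell_1,\dots,-\ell_n$. For $0\le j\le d$ and $k\ge0$, put
$$j'=d-j,\qquad k'=n-d-1-k,\qquad F_{j,k}=\binom{j+k'}j\binom{j'+k}k .$$
Here $\binom xj=x(x-1)\cdots(x-j+1)/j!$, also for negative $x$.

**Lemma 11.** *Let $0\le j\le d$ and $k\ge0$.*

*(a) If $k\le n-d$, then $\Phi^h_{j,k}\ge0$.*

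*(b) We have $\Phi^h_{j,k}+\Phi^{\bar h}_{j',k'}=F_{j,k}$. In particular, $\Phi^h_{j,k}$ does not depend on $h$ if $k'<0$, and it lies in $[0,F_{j,k}]$ if $k'\ge0$.*

*(c) If $k\le n-d$, then $\sum_{i\ge d-j}\Phi^h_{i,k}\le\sum_{i\le j}\Phi^h_{i,k}$.*

*Proof.* For $n=0$ we have $\Phi^h=(1-u)^d(1-y)^{-d-1}$.

(a) For $n=0$ the assertion concerns only $d=k=0$, where it holds. Identity (4) gives the induction step.

(b) For $n=0$ we have $k'<0$ and $F_{j,k}=(-1)^j\binom dj\binom{d+k}k$, as required.

For the induction step, apply (5) to $h$ and (4) to $\bar h$. The polynomial $A^+$ of $\bar h$ runs over the same vertices as the polynomial $A^-$ of $h$, with index and level $(j,k)$ replaced by $(j',k')$. These contributions cancel, leaving
$$\Phi^h_{j,k}+\Phi^{\bar h}_{j',k'}=\Big(\Phi^{h\setminus n}_{j,k}+\Phi^{\bar h\setminus n}_{j',k'-1}\Big)+\Big(\Phi^{h/n}_{j-1,k}+\Phi^{\bar h/n}_{j',k'}\Big).$$
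The second bracket vanishes if $j=0$. By induction, the right side is
$$\left[\binom{j+k'-1}j+\binom{j+k'-1}{j-1}\right]\binom{j'+k}k=F_{j,k}.$$

(c) We may assume $d\ge1$. Choose $c$ outside the span of any $d-1$ or fewer of the $w_i$. Append to $h$ the unit $b\pm\langle c,x\rangle$, with $b$ so large that this unit is positive at all vertices of $h$. Identity (3) gives
$$(1-y)\Phi^h=\sum_vu^{\mathrm{ind}_{\pm c}(v)}y^{\mathrm{lev}(v)}+(1-u)\Phi^{g_\pm}$$
for some generic $g_\pm\in\mathrm{RL}(d-1,n)$.

Let $Z$ be the number of vertices with $\mathrm{lev}(v)\le k$ and $\mathrm{ind}_c(v)\le j$. The latter condition is equivalent to $\mathrm{ind}_{-c}(v)\ge d-j$. Summing coefficients yields
$$\sum_{i\le j}\Phi^h_{i,k}=Z+\sum_{m\le k}\Phi^{g_+}_{j,m},\qquad\sum_{i\ge d-j}\Phi^h_{i,k}=Z-\sum_{m\le k}\Phi^{g_-}_{d-j-1,m}.$$
Both sums over $m$ are nonnegative by (a). ∎

### A.3 Comparison of two layers

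Put $N=n-1$, so that $j+j'+k+k'=N$.

**Lemma 12.** *If $g,h\in\mathrm{RL}(d,n)$ are generic and $j,j',k,k'\ge0$, then*
$$|\Phi^g_{j,k}-\Phi^h_{j,k}|\le\frac{N!}{j!\,j'!\,k!\,k'!}\,\min\left\{\binom N{j+k'}^{-1},\ n\binom N{j+k}^{-1}\right\}.$$

*Proof.* The two bounds on the right are $F_{j,k}$ and $nF_{j',k}$. The first follows from Lemma 11(b). For the second we distinguish three cases.

If $(j-j')(k-k')\ge0$, then $j+k'$ is at least as close to $N/2$ as $j+k$ is. The first bound then implies the second.

Suppose that $j>j'$ and $k<k'$. For $i<j'$ we have
$$\frac{F_{i+1,k}}{F_{i,k}}=\frac{1+k'/(i+1)}{1+k/(d-i)}\ge1 .$$
Lemma 11 therefore gives
$$0\le\Phi^h_{j,k}\le\sum_{i\ge j}\Phi^h_{i,k}\le\sum_{i\le j'}\Phi^h_{i,k}\le\sum_{i\le j'}F_{i,k}\le nF_{j',k},$$
and the same holds for $g$.

If $j<j'$ and $k>k'$, apply the preceding case to $\bar g$ and $\bar h$ at $(j',k')$, and use Lemma 11(b). The claimed bound is invariant under $(j,k)\mapsto(j',k')$. ∎

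We use two standard estimates. The first is Hoeffding's inequality [12]: if $p$ objects are drawn without replacement, the number of marked objects drawn deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/p}$. The second follows from Stirling's formula:
$$\binom m{(m+x)/2}=\Theta\big(2^mm^{-1/2}e^{-x^2/(2m)}\big)\quad\text{uniformly for }|x|\le m^{2/3}.\tag{6}$$

**Proposition 13.** *Let $1\le r\le d\le n-1$ and $M=2^{-n}\binom n{\le d}\binom n{\ge r}$. Any two generic layers $g,h\in\mathrm{RL}(d,n)$ satisfy*
$$|t_r(g)-t_r(h)|=O\big(M\sqrt{\log n/n}\big),$$
*with an absolute implied constant.*

*Proof.* We may assume that $n$ is large. Put
$$K=n-r,\qquad p=\min(d,K),\qquad q=N-\max(d,K).$$
Since $d+K\ge n$, we have $0\le q<p\le N-q$ and $\max(d,K)\ge n/2$. Consequently
$$M\ge\tfrac12\binom N{\le p}\ge\tfrac12\binom Np.\tag{7}$$

By Lemmas 9 and 11(b), only the pairs with $j+k=K$ and $j,j',k,k'\ge0$ contribute to $\Delta=|t_r(g)-t_r(h)|$. They are parametrized by $0\le i\le q$ through
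$$j=p-i,\qquad k'=q-i,\qquad\{j',k\}=\{i,\ N-p-q+i\}.$$
Put $a=p+q-2i$, and let
$$\pi_i=\binom pi\binom{N-p}{q-i}\Big/\binom Nq .$$
This is the distribution of the number of marked objects among $p$ draws from $N$ objects of which $q$ are marked. Its mean is $pq/N$.

The multinomial coefficient in Lemma 12 equals $\binom Np\binom Nq\pi_i$, and $\binom NK\ge\binom Nq$. Hence
$$\Delta\le\sum_{i=0}^q\min\left\{f_i,\ n\binom Np\pi_i\right\},\qquad f_i=\binom a{q-i}\binom{N-a}i=\binom Np\pi_i\frac{\binom Nq}{\binom Na}.\tag{8}$$
Set $\xi=N-2q$, $\zeta=2p-N$ and $\lambda=\sqrt{N\log N}$. Note that $|\zeta|\le\xi$.

*Case 1: $p\le\sqrt N$.* We have
$$f_i\le4^{p-i}\binom Ni\le\binom Np\left(\frac{4p}{N-p}\right)^{p-i}.$$
Since $i\le p-1$, summation and (7) give $\Delta=O(M/\sqrt N)$.

*Case 2: $\xi\ge8\lambda$ and $p\ge N/2$.* Vandermonde's identity and the Chernoff bound give
$$f_i\le\binom Nq\le2^Ne^{-\xi^2/(2N)}\le2^NN^{-32}.$$
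By (7), $M\ge2^{N-2}$, so $\Delta=O(M/N)$.

*Case 3: $\xi\ge8\lambda$ and $\sqrt N<p<N/2$.* Put
$$\delta=\frac{p\xi}{2N}\le\frac\xi4,\qquad\theta=\frac{p\xi^2}{8N^2}.$$
Under $\pi$, the mean of $a$ is $q+2\delta\le N/2$. By Hoeffding's inequality, the indices with $|a-q-2\delta|\ge\delta$ have total probability at most $2e^{-\theta}$.

For every other index, $\min(a,N-a)\ge q+\delta$, and so
$$\frac{\binom Nq}{\binom Na}\le\prod_{m=0}^{\lceil\delta\rceil-1}\frac{q+m+1}{N-q-m}\le\Big(1-\frac\xi{4N}\Big)^{\delta}\le e^{-\theta}.$$
Thus (8) gives $\Delta\le(2n+1)\binom Npe^{-\theta}$.

If $\xi\ge N/2$, then $\theta\ge\sqrt N/32$. Otherwise $p>q>N/4$, and $\theta\ge\xi^2/(32N)\ge2\log N$. In either case $\Delta=O(M/N)$.

*Case 4: $\xi<8\lambda$.* The indices with $|i-pq/N|\ge\lambda$ have total probability at most $2N^{-2}$. They contribute $O(M/N)$ to (8).

The mean of $a$ is $N/2+\xi\zeta/(2N)=N/2+O(\log N)$. For the remaining $O(\lambda)$ indices, therefore, $a=N/2+O(\lambda)$. Apply (6) to the two factors of $f_i$, with $|x|=(\xi+\zeta)/2$ and $|x|=(\xi-\zeta)/2$ respectively. Since $\lambda^3/N^2\to0$, this gives
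$$f_i=O\big(2^NN^{-1}e^{-(\xi^2+\zeta^2)/(2N)}\big)=O\big(2^NN^{-1}e^{-\zeta^2/N}\big).$$

The last $\lfloor\sqrt N\rfloor$ terms of $\binom N{\le p}$ have $|x|\le|\zeta|+2\sqrt N$ in (6), and hence $x^2/(2N)\le\zeta^2/N+4$. By (7), $M=\Omega(2^Ne^{-\zeta^2/N})$. Each remaining term is thus $O(M/N)$, and $\Delta=O(M\lambda/N)$. ∎

### A.4 Proofs of the main results

*Proof of Theorem 3.* For $r=0$ or $d=n$, the ratio is exactly $1$. Otherwise, Lemma 8(b) expresses the denominator as a mean of numbers $t_r(g)$ with $g$ generic. By Proposition 13, the ratio is $1+O(\sqrt{\log n/n})$, which proves the claim for large $n$.

The ratio is always positive, because any $d$ units of a generic layer can be active together. For bounded $n$ it takes only finitely many values, and these are covered by increasing $C$. ∎

*Proof of Theorem 4.* For independent $X,Y\sim\mathrm{Bin}(n,1/2)$ and every $d\ge0$,
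$$\varphi_n^\circ(\mathrm e_d)=2^n\,\mathbb P(Y\le d)\,\mathbb E\big[\mathrm e_{\min(d,X)}\big].\tag{9}$$
Iterating (9) gives $\|v^\circ\|_1=Q$. For each $r$, the number $t_r(\varphi_n^\circ(\mathrm e_d))$ is nonnegative and nondecreasing in $d$. Summation by parts shows that $\varphi_n^\circ$ preserves $\preceq$.

(a) Once $h_1,\dots,h_{l-1}$ are fixed, there are finitely many spaces $E_{l-1}(s)$. For almost every $h_l$, the restriction to each of them is a generic layer. By Fubini's theorem, almost every network has this property for all $l$. In that case
$$\dim E_l(s)=\min(\dim E_{l-1}(s),|s_l|).$$
Let $v_l$ be the histogram of Definition 1 for the first $l$ layers, with $v_0=\mathrm e_{n_0}$. Applying Theorem 3 to each restriction and summing gives
$$e^{-\varepsilon_{n_l}}\varphi^\circ_{n_l}(v_{l-1})\preceq v_l\preceq e^{\varepsilon_{n_l}}\varphi^\circ_{n_l}(v_{l-1}).$$
Spaces of dimension greater than $n_l$ cause no difficulty, since all signatures occur on them and their contribution is exactly (9). Induction, using that $\varphi^\circ_{n_l}$ preserves $\preceq$, proves (a).

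(b) Lemma 8 and Theorem 3 give
$$\mathrm{cl}_d(\gamma^\circ_{d,n})\preceq\mathrm{cl}_d(\tau_{d,n})\preceq e^{\varepsilon_n}\mathrm{cl}_d(\gamma^\circ_{d,n}).$$
Hence $\varphi_n^\circ(v)\preceq\varphi_n^{(\gamma)}(v)$ for admissible $\gamma$, and $\varphi_n^{(\tau)}(v)\preceq e^{\varepsilon_n}\varphi_n^\circ(v)$. The same induction gives both inequalities for $U$. The last assertion follows from (2). ∎

### A.5 Results for the asymptotic setting

*Proof of Corollary 5.* (a) The event that $Y_l\le\lfloor n/2\rfloor\le X_l$ for all $l$ has probability at least $4^{-L}$. It is contained in the event in (1), so $Q\ge2^{(n-2)L}$.

(b) By (9), the triangular matrix of $\varphi_n^\circ$ has the diagonal entries
$$2^n\,\mathbb P(X\le d)\,\mathbb P(X\ge d)\le2^{n-2}\big(1+\mathbb P(X=d)\big)^2=2^{n-2}\big(1+O(n^{-1/2})\big).$$
The largest of them bounds $\limsup_L Q^{1/L}$. Now use $U(\tau)\le e^{L\varepsilon_n}Q$.

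(c) Let $\beta$ be the distribution function of $\mathrm{Bin}(n,1/2)$. Conditioning on the $X_l$ in (1) gives
$$2^{-nL}Q=\mathbb E\prod_{l=1}^{L-1}\min\big(\beta(X_1),\dots,\beta(X_l)\big).$$
As $n\to\infty$, the $\beta(X_l)$ converge in distribution to independent uniform variables $Z_l$ on $[0,1]$. By Theorem 4(b),
$$2^{-nL}U(\tau)\to a_L:=\mathbb E\prod_{l=1}^{L-1}\min(Z_1,\dots,Z_l).$$

Put $g_l(x)=\mathbb E\prod_{i=0}^{l-1}\min(x,Z_1,\dots,Z_i)$. Then $g_0=1$ and $a_L=\int_0^1g_{L-1}$. Conditioning on $Z_1$ gives
$$g_{l+1}(x)=x\Big(\int_0^xg_l+(1-x)g_l(x)\Big).$$
For $0<z<1$, the function $I(x)=\sum_{l\ge0}z^l\int_0^xg_l$ therefore satisfies
$$\big(1-zx(1-x)\big)I'(x)=1+zxI(x),\qquad I(0)=0 .$$
The function $x-1$ solves the same differential equation. So $I(x)-x+1$ solves the homogeneous equation with initial value $1$, and
$$\sum_{L\ge1}a_Lz^{L-1}=I(1)=\exp\int_0^1\frac{zx\,dx}{1-zx(1-x)}.$$
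Expand the integrand and use $\int_0^1x^j(1-x)^{j-1}dx=1/\big(j\binom{2j}j\big)$. ∎

### A.6 Results for the discussion of Section 4.4.3

We use the classical moment curve and its alternating version, both associated with Gale's work on neighborly polytopes [14]. Identify $\mathbb R^d$, for $d\ge1$, with the monic polynomials $f$ of degree $d$. Let $h^{\rm mom}$ have preactivations $f(i)$, and let $h^{\rm alt}$ have preactivations $(-1)^if(i)$, for $i\in[n]$. Both layers are generic. They have the following properties.

**(M)** If $J\subset[n]$ and $|J|\le d/2$, then $t^{d-2|J|}\prod_{i\in J}(t-i)^2$ vanishes on $J$ and is positive on $[n]\setminus J$. So for $h^{\rm mom}$, the set $J$ defines a face of every $P_T$ with $T\supset J$. Moreover, every signature with at most $d/2$ zeros is attained.

**(A)** On an open cell, the sequence $f(1),\dots,f(n)$ changes sign at most $d$ times. Every signature of $h^{\rm alt}$ thus consists of at least $n-d$ runs. It has at least $(n-d-1)/2$ zeros and at least $(n-d-1)/2$ ones.

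*Proof of Proposition 6.* By (M), the layer $h^{\rm mom}$ has $\eta(T)\equiv(1-u)^{d-|T|}$ modulo $u^{\lfloor d/2\rfloor+1}$. For $j\le d/2$, its coefficients $\Phi_{j,k}$ are therefore those of
$$G^{n,d}=(1-uy)^n(1-u)^{d-n}(1-y)^{-d-1}.$$
These series satisfy $G^{n,d}=G^{n-1,d}+uG^{n-1,d-1}$. Their coefficients with $j\le d$ equal $F_{j,k}$, by the initial values and the recursion in the proof of Lemma 11(b). Thus $h^{\rm mom}$ has $\Phi_{j,k}=F_{j,k}$ whenever $j\le j'$.

By (A), the layer $h^{\rm alt}$ has $P_T=\emptyset$ whenever $n-|T|<(n-d-1)/2$. Hence it has $\Phi_{j,k}=0$ whenever $k<k'$.

Consider the pairs with $j+k=r-1$. They satisfy
$$(j-j')+(k-k')=-2\sqrt n+O(1),$$
so each has $j\le j'$ or $k<k'$. By Lemma 11(b), the coefficient of $h^{\rm mom}$ is at least that of $h^{\rm alt}$ at every such pair.

Both inequalities $j\le j'$ and $k<k'$ hold for $\sqrt n+O(1)$ pairs. There the difference is $F_{j,k}$, and $j,j',k,k'$ are all $n/4+O(\sqrt n)$. By (6), each such difference is $\Theta(2^n/n)$.

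By Lemma 9, the number of signatures with at most $r-1$ zeros is larger for $h^{\rm mom}$ than for $h^{\rm alt}$ by $\Omega(2^n/\sqrt n)$. For any generic $h$, this number is $\binom n{\le d}-t_r(\bar h)$. Since $t_r\le2^n$, the two negated layers prove the proposition. ∎

For the last proof we need Forster's theorem [13]. If $n\ge d$ and any $d$ of the vectors $w_1,\dots,w_n\in\mathbb R^d$ are linearly independent, then an invertible linear map and positive rescalings turn them into unit vectors with $\frac1n\sum_iw_iw_i^{\mathsf T}=\frac1dI_d$.

*Proof of Theorem 7.* Suppose that for infinitely many $n$ some layer $h$ has $\mathcal H(h)=\tau_{d,n}$. Its number of signatures is maximal, so by Lemma 8(a) we may take it to be generic. Comparison with $h^{\rm mom}$ shows that $h$ attains every signature with at most two zeros. Comparison with $h^{\rm alt}$ shows that all its signatures have at least $(n-d-1)/2$ ones.

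Normalize the $w_i$ by Forster's theorem, and move the origin to a point where all units are active. This preserves $\mathcal S_h$ and makes all $b_i$ positive. Let $\mu_n$ be the uniform distribution on $w_1,\dots,w_n$. Along a subsequence it converges weakly to a measure $\mu$ on the sphere with $\int ww^{\mathsf T}d\mu=I_d/d$.

*The measure $\mu$ is symmetric.* Let $z$ be a unit vector orthogonal to none of the $w_i$. The signatures far out in the directions $z$ and $-z$ show that
$$\Big|\sum_i\operatorname{sgn}\langle w_i,z\rangle\Big|\le d+1 .$$
For $z$ uniform on the sphere and unit vectors $w,w'$, the mean of $\operatorname{sgn}\langle w,z\rangle\operatorname{sgn}\langle w',z\rangle$ is $\frac2\pi\arcsin\langle w,w'\rangle$. Squaring the last inequality, averaging over $z$, dividing by $n^2$ and passing to the limit gives
$$\iint\arcsin\langle w,w'\rangle\,d\mu(w)\,d\mu(w')=0 .$$
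The Taylor series of $\arcsin$ converges uniformly on $[-1,1]$ and consists of all odd powers, with positive coefficients. Also $\iint\langle w,w'\rangle^m\,d\mu\,d\mu=\|\int w^{\otimes m}d\mu\|^2\ge0$. So all odd moments of $\mu$ vanish, and $\mu$ is invariant under $w\mapsto-w$.

*Two almost opposite units give a contradiction.* Let $I_n$ consist of the $\lceil n/(8d)\rceil$ indices with the largest biases. They form a positive fraction of all indices. After passing to a subsequence, we can therefore choose $i=i(n)\in I_n$ such that $w_i$ converges to a point $w$ in the support of $\mu$. By symmetry, we can choose $i'=i'(n)$ with $w_{i'}\to-w$.

Let $x=x(n)$ be an input at which exactly the units $i$ and $i'$ are inactive. Then $x\ne0$, and $\ell_i(x)+\ell_{i'}(x)\le0$ gives
$$b_i\le\|w_i+w_{i'}\|\,\|x\|=o(\|x\|).$$
We may assume that $x/\|x\|\to z$. Put $\rho=(2d)^{-1/2}$. From $\int\langle\cdot,z\rangle^2d\mu=1/d$ and symmetry, the open set $\{\langle\cdot,z\rangle<-\rho\}$ has $\mu$-measure at least $1/(4d)$.

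For large $n$, this set therefore contains some $w_k$ with $k\notin I_n\cup\{i'\}$. Since $b_k\le b_i$,
$$\ell_k(x)\le b_i-(\rho-o(1))\|x\|<0 .$$
So a third unit is inactive at $x$, a contradiction. ∎
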